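\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\RR{{\mathbb{R}}}
\def\CC{{\mathbb{C}}}
\numberwithin{equation}{section}

\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\trace}{\mathop{\rm tr}}
\newcommand{\conv}{\mathop{\rm conv}}
\newcommand{\supp}{\mathop{\rm supp}}
\newcommand{\poly}{{\rm poly}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}

\title{A mean-field theorem for moment polytopes \\ and many-particle marginal problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-body quantum marginal problem asks whether $k$ given spectra are those of the marginals of a pure state in $(\CC^d)^{\otimes k}$. It is the membership problem for the moment polytope of a representation whose dimension is exponential in $k$. For $d=2$, it is solved for all $k$ by the polygon inequalities (Higuchi, Sudbery, and Szulc 2003). We obtain a solution of the same kind for every $d$: The polytope is described by inequalities in which all but $2d^4$ particles enter only through the sum of their spectra, and these inequalities come from a finite computable list independent of $k$. Hence, for fixed $d$, the problem is solved exactly with $O(k)$ arithmetic operations, and by a linear program of size $O(k)$. We also show that all compatible spectra are attained by states of border rank $O(d^5\log d)$, however large $k$ is. For unbounded $k$ and $d$, and for any number of fermions, we show that the problem belongs to NP $\cap$ coNP. The proofs start from the description of moment polytopes by recession functions.
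\end{abstract}

Keywords: moment polytope, recession function, quantum marginal problem, polygon inequality, border rank, $N$-representability, extended formulation

\section{Introduction}

A {\em pure state} of $k$ particles with $d$ levels is a unit vector in $(\CC^d)^{\otimes k}$. Each particle $l$ has a {\em marginal}, which is a positive semidefinite $d\times d$ matrix of trace one, with spectrum $\lambda_l=(\lambda_{l,1}\geq\cdots\geq\lambda_{l,d})$. A tuple $\lambda=(\lambda_1,\ldots,\lambda_k)$ arising in this way is called {\em compatible}. The compatible tuples form a convex polytope $\Delta_k$, the {\em moment polytope} of the tensor space~\cite{Ness}. The {\em one-body quantum marginal problem} is to decide whether $\lambda\in\Delta_k$.

For each single pair $(k,d)$, inequality descriptions of $\Delta_k$ are known from Schubert calculus and geometric invariant theory~\cite{BS,DH,Klyachko,Ressayre,VW}. They have been evaluated only for small systems; see e.g., \cite{BDR,Franz,Higuchi,VW}. On the algorithmic side, B\"urgisser, Christandl, Mulmuley, and Walter~\cite{BCMW} gave certificates for membership and non-membership, and scaling algorithms solve approximate versions of the problem~\cite{BFGOWW18,BFGOWW19,DSW}. The sizes of these certificates and the running times of these algorithms are polynomial in the dimension $d^k$. The input, however, consists of only $kd$ numbers.

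The present paper deals with the regime where the number $k$ of particles grows. To see what can be hoped for, let us look at the case of qubits, $d=2$. For $I\subseteq[k]:=\{1,\ldots,k\}$, let $\lambda^I$ denote the tuple obtained from $\lambda$ by replacing each spectrum outside $I$ with the average of the spectra outside $I$. By a theorem of Higuchi, Sudbery, and Szulc~\cite{HSS} and Bravyi~\cite{Bravyi}, the following conditions are equivalent:
\begin{itemize}
\item[(a)] $\lambda$ is compatible.
\item[(b)] $\lambda^I$ is compatible for every $I$ with $|I|=1$.
\item[(c)] $\lambda_{j,2}\leq\sum_{l\neq j}\lambda_{l,2}$ for every $j\in[k]$.
\end{itemize}
So a single template, the {\em polygon inequality} (c), settles the problem for all $k$. In it, one particle is singled out and the others act as a ``mean field." To our knowledge, no such description and no exact algorithm polynomial in $k$ have been given for any $d\geq3$.

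Our main result (Theorem~\ref{thm:main}) is that the equivalence of (a), (b), and (c) holds for every $d$, once $2d^4$ particles are singled out instead of one. The counterpart of (c) reads
\begin{equation}\label{eqn:intro}
\sum_{l\in I}\langle u_l,\lambda_l\rangle+\sum_{a=1}^{d-1}\max\{E-\epsilon_a,E/2\}\sum_{l\notin I}\lambda_{l,a+1}\ \geq\ E.
\end{equation}
Here $\sum_{l\in I}\langle u_l,\lambda_l\rangle\geq E$ runs over a finite list of inequalities for the small system $I$, with $\min_iu_{l,i}=0$. The numbers $\epsilon_1\leq\epsilon_2\leq\cdots$ are the sums $\sum_{l\in I}u_{l,s_l}$ $(s\in[d]^I)$ in increasing order.

Our starting point is the convex analysis of Hirai~\cite{Hirai}. There, a moment polytope is described by the {\em recession function} of the Kempf-Ness function, and its membership becomes convex optimization on a Euclidean building. For $(\CC^d)^{\otimes k}$, the building is a product of $k$ factors. We show that a point of it certifying non-membership is nontrivial in only a bounded number of factors, and can be given by a formula in all the others. The basic tool is a dimension count, which is familiar from the work of Ressayre~\cite{Ressayre} and Vergne and Walter~\cite{VW}, and is exploited computationally in~\cite{BDR}. The new point is that a {\em violated} inequality restricts to all subsystems containing certain $O(\log d)$ particles. The count can then be applied to small subsystems, and $k$ disappears from it.

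The paper is organized as follows. In Section~\ref{sec:polytope}, we recall the necessary facts on moment polytopes and formulate their inequalities as {\em admissible pairs}. For the tensor space, we show how admissible pairs are restricted and extended, and prove the mean-field theorem.

In Section~\ref{sec:marginal}, we give three applications. First, membership in $\Delta_k$ is decided exactly and deterministically with $2^{\poly(d)}k$ arithmetic operations, and $\Delta_k$ has an extended formulation of this size (Theorem~\ref{thm:algorithm}). Second, every compatible tuple is attained by a state of border rank $O(d^5\log d)$ (Theorem~\ref{thm:rank}). Thus one-body data never force entanglement growing with $k$ across any bipartition. For earlier studies of moment maps on low-excitation states and secant varieties, see Maci\k{a}\.zek and Tsanov~\cite{MT} and Tsanov~\cite{Tsanov}. Third, the marginal problem is in NP $\cap$ coNP when both $k$ and $d$ are part of the input, and so is the pure one-body {\em $N$-representability problem}~\cite{AK} for any number of fermions (Theorem~\ref{thm:NP}). This extends the result of~\cite{BCMW} to these representations of exponential dimension.

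The dependence on $d$ in our algorithm is exponential. We do not settle whether the problem is polynomially solvable for three particles with growing $d$; see \cite{Morelli} for recent inequalities in that regime.

\section{Inequalities for moment polytopes}\label{sec:polytope}

\subsection{Moment polytopes}

Let $G=GL(d_1,\CC)\times\cdots\times GL(d_k,\CC)$ and $n:=\sum_ld_l$. Let $N\subseteq G$ be the subgroup of tuples of lower triangular matrices with unit diagonal. Its Lie algebra is denoted by $\mathfrak n=\bigoplus_l\mathfrak n_l$. A vector $\lambda=(\lambda_1,\ldots,\lambda_k)\in\RR^n$ is called {\em arranged} if each $\lambda_l\in\RR^{d_l}$ is nonincreasing.

Let $V=\CC^{\Omega}$ be a polynomial representation of $G$ on which unitary matrices act unitarily, and whose orthonormal basis vectors $e_s$ $(s\in\Omega)$ are weight vectors. We call $s\in\Omega$ a {\em configuration}, and denote its weight by $\omega(s)\in\RR^n$. For $v\in V$, let $\supp v:=\{s\mid v_s\neq0\}$. The (unnormalized) {\em moment map} sends $v$ to the tuple $\mu(v)$ of Hermitian matrices defined by
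\[
\sum_l\trace\mu_l(v)Y_l=\langle v,Yv\rangle\quad(Y=(Y_1,\ldots,Y_k)\in{\rm Lie}\,G).
\]
By a {\em $G$-cone} we mean a nonzero irreducible closed subvariety $X\subseteq V$ stable under $G$ and scalar multiplication. Its {\em moment polytope} $\Delta(X)$ is the set of arranged vectors of eigenvalues of $\mu(v)$ over all unit vectors $v\in X$. ``Generic" always refers to a dense Zariski-open subset. We use the following known results.

\begin{Thm}[\cite{Brion,Franz,Ness}; see also {\cite[Section 3.2]{Hirai}}]\label{thm:known}
Let $X$ be a $G$-cone.
\begin{itemize}
\item[(1)] $\Delta(X)$ is a rational convex polytope. A rational arranged vector $\lambda$ belongs to $\Delta(X)$ if and only if there is an $N$-invariant form $F$ of some degree $j\geq1$, not identically zero on $X$, all of whose monomials $v_{s^1}\cdots v_{s^j}$ satisfy $\omega(s^1)+\cdots+\omega(s^j)=j\lambda$.
\item[(2)] For generic $v\in X$, the polytope $\Delta(X)$ is the set of arranged vectors in
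\begin{equation}\label{eqn:Borel}
\bigcap_{g\in N}\conv\omega(\supp gv).
\end{equation}
\end{itemize}
\end{Thm}

In the language of~\cite{Hirai}, the set in (2) is the intersection of a Weyl chamber with the set $B(f_v^\infty)$ cut out by the recession function $f_v^\infty$. The elements $g\in N$ index the apartments containing the chamber, and on each of them $f_v^\infty$ is the support function of $\conv\omega(\supp gv)$.

\subsection{Admissible pairs}

For $(u,E)\in\RR^n\times\RR$, we call $u(s):=\langle u,\omega(s)\rangle$ the {\em energy} of a configuration $s$. Define
\[
S(u,E):=\{s\in\Omega\mid u(s)<E\},\quad W(u,E):={\rm span}\{e_s\mid u(s)\geq E\}.
\]
The pair $(u,E)$ is said to be {\em admissible} if $N\cdot W(u,E)$ is dense in $V$. This means that, for generic $v$, we have $f_v^\infty\leq-E$ at the point with coordinate $-u$ in one of the above apartments. We say that $\lambda$ {\em violates} $(u,E)$ if $\langle u,\lambda\rangle<E$. The next proposition is a variant of the criteria in~\cite{Ressayre,VW}.

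\begin{Prop}\label{prop:admissible}
\begin{itemize}
\item[(1)] No point of $\Delta(V)$ violates an admissible pair.
\item[(2)] For a $G$-cone $X$, there is a finite family of pairs $(u,E)$ such that each $N\cdot W(u,E)$ contains the generic points of $X$, and every arranged $\lambda\notin\Delta(X)$ violates one of them. For $X=V$, these pairs are admissible.
\item[(3)] $(u,E)$ is admissible if and only if there is $w\in W(u,E)$ for which the linear map
\begin{equation}\label{eqn:tangent}
\mathfrak n\ni Y\mapsto((Yw)_s)_{s\in S(u,E)}\in\CC^{S(u,E)}
\end{equation}
is surjective. In particular, an admissible pair satisfies $|S(u,E)|\leq\dim N$.
\end{itemize}
\end{Prop}

\begin{proof}
(1). A dense constructible set contains a dense open set. Hence, for generic $v$, there is $g\in N$ with $gv\in W(u,E)$. Then $\langle u,\cdot\rangle\geq E$ holds on (\ref{eqn:Borel}).

(2). Let ${\cal A}$ be the family of $A\subseteq\Omega$ such that $X\cap N\cdot\CC^A$ is dense in $X$. A generic $v\in X$ lies outside $N\cdot\CC^A$ for all $A\notin{\cal A}$. So $\supp gv\in{\cal A}$ for all $g\in N$. By Theorem~\ref{thm:known}~(2), an arranged $\lambda\notin\Delta(X)$ is outside $\conv\omega(A)$ for some $A\in{\cal A}$. Describe each of these polytopes by finitely many inequalities $\langle u,\cdot\rangle\geq E$. They satisfy $\CC^A\subseteq W(u,E)$, as required.

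(3). The differential of $N\times W(u,E)\to V$ at $(g,w)$ has image $g(\mathfrak nw+W(u,E))$. Over $\CC$, this map is dominant if and only if its differential is surjective at some point.
\end{proof}

We next consider the vertices of $\Delta(V)$ for
\begin{equation}\label{eqn:fermion}
V=\textstyle\bigwedge^{\nu_1}\CC^{d_1}\otimes\cdots\otimes\bigwedge^{\nu_k}\CC^{d_k}.
\end{equation}
This covers distinguishable particles $(\nu_l=1)$ and fermions $(k=1)$. A configuration is a tuple of $\nu_l$-subsets of $[d_l]$, and its weight is its incidence vector. The polytope $P:=\conv\omega(\Omega)$ consists of $x\in[0,1]^n$ with $\sum_ix_{l,i}=\nu_l$ for all $l$, and contains $\Delta(V)$.

\begin{Prop}\label{prop:vertex}
Let $V$ be as in (\ref{eqn:fermion}). For a vertex $\lambda$ of $\Delta(V)$, at least one of the following holds:
\begin{itemize}
\item[(i)] $\lambda$ is the barycenter of a face of $P$.
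\item[(ii)] There is an admissible pair $(u,E)$ with $S(u,E)\neq\emptyset$ and $\langle u,\lambda\rangle=E$. Further, $\mu(w)=\diag\lambda$ for some unit vector $w$ in $W_0:={\rm span}\{e_s\mid u(s)=E\}$.
\end{itemize}
\end{Prop}

The last assertion is a form of the well-known selection rule for tight inequalities; see \cite{Ressayre,VW}.

\begin{proof}
Let $o$ be the barycenter of the smallest face of $P$ containing $\lambda$. It is obtained by averaging, in each $\lambda_l$, the entries other than $0$ and $1$. Suppose that $\lambda\neq o$. For small $t>0$, both $\lambda\pm t(\lambda-o)$ are arranged and belong to $P$. Since $\lambda$ is a vertex, one of them is outside $\Delta(V)$. By Proposition~\ref{prop:admissible}~(2), a single admissible pair $(u,E)$ is violated by such points for a sequence $t\to0$. Therefore $\langle u,\lambda\rangle=E$. Since a point of $P$ violates the pair, we have $S(u,E)\neq\emptyset$.

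Take a form $F$ of degree $j$ for $\lambda$ as in Theorem~\ref{thm:known}~(1). By admissibility, $F$ does not vanish identically on $W(u,E)$. Each monomial of $F$ has total energy $jE$. So a monomial in variables of energy at least $E$ involves only variables of energy $E$. Hence $F$ does not vanish identically on $W_0$.

Let $w$ maximize $|F|$ over the unit sphere of $W_0$. Then $dF_w(x)=jF(w)\langle w,x\rangle$ for $x\in W_0$. Taking $x=Yw$ for diagonal $Y$, we see that the diagonal of $\mu(w)$ is $\lambda$. Let $Y\in\mathfrak n$ be a matrix unit. If $Y$ preserves the energy, then $Yw\in W_0$ and $dF_w(Yw)=0$. Otherwise $Yw$ is orthogonal to $W_0$. In both cases $\langle w,Yw\rangle=0$. Thus $\mu(w)$ is diagonal.
\end{proof}

\subsection{Tensor space $(\CC^d)^{\otimes k}$}

Here we let $V=(\CC^d)^{\otimes k}$ with $d\geq2$, and $\Delta_k:=\Delta(V)$. A configuration is $s\in[d]^k$, with energy $u(s)=\sum_lu_{l,s_l}$. Let $\Sigma\subseteq\RR^d$ be the set of nonincreasing probability vectors, and let
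\[
q:=\dim\mathfrak n_l=d(d-1)/2.
\]
Adding the same constant to $E$ and to all entries of one $u_l$ changes neither $S(u,E)$ nor $\langle u,\lambda\rangle-E$ for $\lambda\in\Sigma^k$. We call $(u,E)$ {\em normalized} if $\min_iu_{l,i}=0$ for all $l$ and $E>0$. Any pair with $S(u,E)\neq\emptyset$ can be normalized. In particular, this applies to any pair violated by a point of $\Sigma^k$.

For $I\subseteq[k]$, let $u_I:=(u_l)_{l\in I}$. For $s\in[d]^I$, let $(s)\in[d]^k$ denote its extension by $1$. For $l\notin I$, let $(s;l,i)$ be obtained from $(s)$ by setting the $l$-th entry to $i$.

\subsubsection{Restriction and extension}

\begin{Lem}\label{lem:restriction}
Let $(u,E)$ be admissible, and suppose that $u_{l,1}=0$ for all $l\notin I$. Then $(u_I,E)$ is admissible for $(\CC^d)^{\otimes I}$. In particular, $|S(u_I,E)|\leq q|I|$.
\end{Lem}

\begin{proof}
Consider the linear surjection $\pi:v\mapsto(v_{(s)})_{s\in[d]^I}$. It maps $W(u,E)$ onto $W(u_I,E)$. A lower triangular matrix with unit diagonal does not change the first coordinate. So $\pi(gv)=g_I\pi(v)$ for $g\in N$. The claim follows, since $\pi$ maps a dense set to a dense set.
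\end{proof}

Let $(u,E)$ be a normalized pair on a nonempty set $I$ of particles. List the configurations in $[d]^I$ as $s^1,s^2,\ldots$ so that their energies $\epsilon_a:=u(s^a)$ are nondecreasing. The {\em mean field} $p=p(u,E)\in\RR^d$ is defined by
\begin{equation}\label{eqn:p}
p_1:=0,\qquad p_{a+1}:=E-\min\{\epsilon_a,E/2\}\quad(a=1,\ldots,d-1).
\end{equation}

\begin{Lem}\label{lem:extension}
Let $(u,E)$ be a normalized admissible pair on $I\subseteq[k]$. Extend $u$ to $\tilde u$ on $[k]$ by $\tilde u_l:=p(u,E)$ for $l\notin I$. Then $(\tilde u,E)$ is admissible.
\end{Lem}

\begin{proof}
A configuration having two entries other than $1$ outside $I$ has energy at least $E$. If $(s;l,a+1)$ has energy less than $E$, then $u(s)<E-p_{a+1}\leq\epsilon_a$, and $s=s^b$ for some $b<a$. Therefore $S(\tilde u,E)$ consists of the configurations $(s)$ with $s\in S(u,E)$, and some configurations $(s^b;l,a+1)$ with $b<a$.

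Take $w\in W(u,E)$ as in Proposition~\ref{prop:admissible}~(3), and let
\[
\tilde w:=\sum_{s\in[d]^I}w_se_{(s)}+\sum_{l\notin I}\sum_{b=1}^{d-1}e_{(s^b;l,b+1)}.
\]
By $\epsilon_b+p_{b+1}\geq E$, we have $\tilde w\in W(\tilde u,E)$. For $b<a$, the matrix unit in $\mathfrak n_l$ sending $e_{b+1}$ to $e_{a+1}$ maps $\tilde w$ to $e_{(s^b;l,a+1)}$. For $Y\in\bigoplus_{l\in I}\mathfrak n_l$, it holds $(Y\tilde w)_{(s)}=(Yw)_s$. Hence the map (\ref{eqn:tangent}) for $\tilde w$ is surjective.
\end{proof}

\begin{Ex}
For a single particle, any normalized pair with $u_{1,1}\geq E$ is admissible; take $w=e_1$. For $u_1=(1,0,\ldots,0)$ and $E=1$, the mean field is $p=(0,1,\ldots,1)$. We obtain
\[
1-\lambda_{1,1}\leq\sum_{l\geq2}(1-\lambda_{l,1}),
\]
which is the polygon inequality if $d=2$. For $d=3$, $u_1=(2,0,1)$, and $E=2$, the mean field is $p=(0,2,1)$. We obtain
\[
2\lambda_{1,2}+\lambda_{1,3}\leq\sum_{l\geq2}(2\lambda_{l,2}+\lambda_{l,3}).
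\]
For $k=3$, this is one of the inequalities of Franz~\cite{Franz} and Higuchi~\cite{Higuchi}.
\end{Ex}

\subsubsection{The core of a pair}

Let $(u,E)$ be a normalized pair. Let $\gamma_l\geq0$ denote the second smallest entry of $u_l$, counted with multiplicity. Define
\begin{eqnarray*}
K_0&:=&\{l\in[k]\mid u_{l,i}=0\mbox{ for some }i\geq2\},\\
K&:=&K_0\cup\{l\in[k]\mid\gamma_l<E/2\}.
\end{eqnarray*}
We call $K$ the {\em core} of the pair. By definition, $u_{l,1}=0$ for $l\notin K_0$, and
\begin{equation}\label{eqn:outside}
u_{l,1}=0,\quad u_{l,i}\geq E/2\qquad(l\notin K,\ i\geq2).
\end{equation}
We will use the following elementary inequality twice:
\begin{equation}\label{eqn:binom}
\binom t2>q(d^2+t)\qquad(t\geq2d^2).
\end{equation}
Indeed, $d^2+t\leq3t/2$ and $3q<t-1$.

The next proposition is the key step. All bounds in it are independent of $k$.

\begin{Prop}\label{prop:core}
Let $(u,E)$ be a normalized admissible pair such that $\langle u,\lambda\rangle\leq E$ for some $\lambda\in\Sigma^k$.
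\begin{itemize}
\item[(1)] $1\leq|K_0|\leq d^2$, and $|K_0|=O(\log d)$.
\item[(2)] $|K|\leq3d^2$.
\item[(3)] For all but at most $q|K|$ particles $l\notin K$, it holds $u_l\geq p(u_K,E)$ entrywise.
\end{itemize}
\end{Prop}

\begin{proof}
By Lemma~\ref{lem:restriction}, we have
\begin{equation}\label{eqn:count}
|S(u_I,E)|\leq q|I|\qquad(K_0\subseteq I\subseteq[k]).
\end{equation}
Fix, for each particle, a lowest level and a second lowest level. A subset $J\subseteq I$ determines the configuration on $I$ taking the second lowest level on $J$ and the lowest level on $I\setminus J$. Its energy is $\sum_{l\in J}\gamma_l$, and distinct subsets give distinct configurations.

(1). If $K_0=\emptyset$, then $(1,\ldots,1)\in S(u,E)$. This is impossible, since the coordinate $v_{(1,\ldots,1)}$ is $N$-invariant.

Let $l\in K_0$, and let $u_{l,i}=0$ with $i\geq2$. Since $\lambda_l$ is nonincreasing, we have $\lambda_{l,i}\leq1/2$. All other entries of $u_l$ are at least $\gamma_l$. So $\langle u_l,\lambda_l\rangle\geq\gamma_l/2$, and therefore
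\[
\sum_{l\in K_0}\gamma_l\leq2E.
\]
Suppose that $t:=|K_0|\geq2$, and remove from $K_0$ a particle with the largest $\gamma_l$. The sum of $\gamma_l$ over the remaining $t-1$ particles is less than $2E$. Hence, of any subset of them and its complement, at least one has energy less than $E$. By (\ref{eqn:count}) for $I=K_0$, we obtain $2^{t-2}\leq qt$. This gives $t=O(\log d)$.

It also gives $t\leq d^2$. For $d=2$, this follows from $2^{t-2}>t$ $(t\geq5)$. For $d\geq3$, the inequality $t>d^2$ would imply $t\geq10$ and $qt<t^2/2<2^{t-2}$.

(2). Let $t:=|K\setminus K_0|$. Every two-element subset of $K\setminus K_0$ has energy less than $E$. By (\ref{eqn:count}) for $I=K$, we obtain $\binom t2\leq q(d^2+t)$. By (\ref{eqn:binom}), we have $t<2d^2$.

(3). Let $s^a$, $\epsilon_a$, and $p$ be those of $(u_K,E)$. Let $R$ be the set of $l\notin K$ with $u_l\not\geq p$. For $l\in R$, choose $a_l\in[d-1]$ with $u_{l,a_l+1}<p_{a_l+1}$. By (\ref{eqn:p}) and (\ref{eqn:outside}), it must hold $u_{l,a_l+1}<E-\epsilon_{a_l}$. Therefore
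\[
T_l:=\{(s^b;l,a_l+1)\mid b=1,\ldots,a_l\}\quad(l\in R)
\]
are disjoint subsets of $S(u,E)$. The configurations $(s^b;l,1)$ with $b\leq a_l$ also belong to $S(u,E)$.

Take $w\in W(u,E)$ as in Proposition~\ref{prop:admissible}~(3). Then $Y\mapsto Yw$ is surjective onto the coordinates in $T:=\bigcup_{l\in R}T_l$. We bound the rank of this map on each $\mathfrak n_l$. For $l\in K$, it is at most $q$. Let $l\notin K$ and $Y\in\mathfrak n_l$. Since the first row of $Y$ is zero, $Yw$ vanishes at every configuration whose $l$-th entry is $1$. So $Yw$ vanishes on $T_{l'}$ for all $l'\neq l$. If $l\in R$ and $a=a_l$, then on $T_l$ we have
\[
(Yw)_{(s^b;l,a+1)}=\sum_{j=1}^{a}Y_{a+1,j}\,w_{(s^b;l,j)}=\sum_{j=2}^{a}Y_{a+1,j}\,w_{(s^b;l,j)},
\]
because $w$ vanishes on $S(u,E)$. Thus the rank on $\mathfrak n_l$ is at most $a_l-1$ for $l\in R$, and is zero for $l\notin K\cup R$. Consequently
\[
\sum_{l\in R}a_l=|T|\leq q|K|+\sum_{l\in R}(a_l-1),
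\]
that is, $|R|\leq q|K|$.
\end{proof}

\subsubsection{Mean-field theorem}

We are now ready to prove the equivalence announced in the introduction. Recall that $\lambda^I$ is obtained from $\lambda$ by averaging the spectra outside $I$.

\begin{Thm}\label{thm:main}
Let $m:=\min\{k,2d^4\}$. For $\lambda\in\Sigma^k$, the following conditions are equivalent:
\begin{itemize}
\item[(a)] $\lambda\in\Delta_k$.
\item[(b)] $\lambda^I\in\Delta_k$ for every $I\subseteq[k]$ with $|I|=m$.
\item[(c)] For every normalized admissible pair $(u,E)$ on $m$ particles and every injection $\iota:[m]\to[k]$, it holds
\begin{equation}\label{eqn:meanfield}
\sum_{j=1}^m\langle u_j,\lambda_{\iota(j)}\rangle+\Big\langle p(u,E),\sum_{l\notin\iota([m])}\lambda_l\Big\rangle\geq E.
\end{equation}
\end{itemize}
In {\rm (c)}, it suffices to take integral pairs with entries at most $(4m+1)^{md/2}$.
\end{Thm}

\begin{proof}
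(a) $\Rightarrow$ (b). The polytope $\Delta_k$ is convex and invariant under permutations of the particles.

(b) $\Rightarrow$ (c). By Lemma~\ref{lem:extension} and Proposition~\ref{prop:admissible}~(1), inequality (\ref{eqn:meanfield}) holds on $\Delta_k$. Its LHS takes the same value at $\lambda$ and at $\lambda^{\iota([m])}$.

(c) $\Rightarrow$ (a). Suppose that $\lambda\notin\Delta_k$. By Proposition~\ref{prop:admissible}~(2), it violates a normalized admissible pair $(u,E)$ on $[k]$. The core $K$ and the exceptional particles in Proposition~\ref{prop:core}~(3) number at most $3d^2(1+q)\leq3d^4/2$ in total. Choose $I$ of size $m$ containing all of them. By Lemma~\ref{lem:restriction}, $(u_I,E)$ is a normalized admissible pair.

By (\ref{eqn:outside}), $u_I$ and $u_K$ have the same energies below $E/2$, with multiplicities. So $p:=p(u_I,E)$ equals $p(u_K,E)$, and $u_l\geq p$ for $l\notin I$. Therefore
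\[
\sum_{l\in I}\langle u_l,\lambda_l\rangle+\sum_{l\notin I}\langle p,\lambda_l\rangle\leq\langle u,\lambda\rangle<E,
\]
and (c) fails.

Finally we bound the entries. Suppose that (\ref{eqn:meanfield}) fails for $(u,E)$ and $\iota$. Subdivide the orthant $\RR_+^{md+1}$ by the coordinate hyperplanes and the hyperplanes
\[
u(s)=u(s'),\quad u(s)=E,\quad2u(s)=E\qquad(s,s'\in[d]^m).
\]
Let $Q$ be the closed cone of this subdivision having $(u,E)$ in its relative interior. Every $(u',E')\in Q$ satisfies $\min_iu'_{j,i}=0$ for all $j$. It also satisfies $W(u',E')\supseteq W(u,E)$, and hence is admissible. Further, the mean field is linear on $Q$. So (\ref{eqn:meanfield}) fails on an extreme ray of $Q$, where necessarily $E'>0$. This ray is determined by $md$ independent equations, whose coefficient vectors are integral with norm at most $\sqrt{4m+1}$. Cramer's rule and Hadamard's inequality give the bound.
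\end{proof}

The same count shows that the problem is nontrivial only when the particles are nearly pure in total.

\begin{Prop}
Let $\lambda\in\Sigma^k$. If $\sum_l(1-\lambda_{l,1})\geq\lceil4\log_2d\rceil$, then $\lambda\in\Delta_k$.
\end{Prop}

\begin{proof}
Let $t:=\lceil4\log_2d\rceil\leq d^2$. Suppose that $\lambda$ violates a normalized admissible pair $(u,E)$. Then $E>\sum_l\gamma_l(1-\lambda_{l,1})$. The RHS is at least the sum of the $t$ smallest $\gamma_l$. Apply (\ref{eqn:count}) to the union of $K_0$ and these $t$ particles. We obtain the contradiction $d^4\leq2^t\leq q(d^2+t)<d^4$.
\end{proof}

The order $\log d$ is best possible: One particle with uniform spectrum and $t$ particles with spectrum $(1/2,1/2,0,\ldots,0)$ are incompatible if $2^t<d$. See Reuvers~\cite{Reuvers} for a related phenomenon for fermions.

\section{Marginal problems}\label{sec:marginal}

\subsection{Particles with a bounded number of levels}

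The number of inequalities (\ref{eqn:meanfield}) is of order $k^m$. However, the choice of $\iota$ is only an assignment problem.

\begin{Thm}\label{thm:algorithm}
\begin{itemize}
\item[(1)] Given rational $\lambda\in\Sigma^k$, one can decide whether $\lambda\in\Delta_k$, and find a violated inequality if not, by a deterministic algorithm with $2^{\poly(d)}k$ arithmetic operations. Its bit complexity is $2^{\poly(d)}$ times a polynomial in the input length.
\item[(2)] $\Delta_k$ is a projection of a polyhedron defined by $2^{\poly(d)}k$ linear inequalities.
\end{itemize}
\end{Thm}

\begin{proof}
There are $2^{\poly(d)}$ integral pairs on $m$ particles within the bound of Theorem~\ref{thm:main}. By Proposition~\ref{prop:admissible}~(3), the admissibility of such a pair is the full row rank of a matrix with $qm$ columns, each entry of which is zero or a variable $w_s$. It is decided in $2^{\poly(d)}$ time by expanding all minors. Thus the list of pairs is computed independently of $\lambda$.

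Fix a pair $(u,E)$ in the list, with mean field $p$. Let $c_{jl}:=\langle u_j-p,\lambda_l\rangle$. Then (\ref{eqn:meanfield}) holds for all $\iota$ if and only if
\begin{equation}\label{eqn:assignment}
\min_{\iota}\sum_{j=1}^mc_{j\iota(j)}+\sum_{l=1}^k\langle p,\lambda_l\rangle\geq E.
\end{equation}
For each $j$, it suffices to keep $m$ particles $l$ with the smallest $c_{jl}$, since the other indices occupy at most $m-1$ of them. These are found with $O(mk)$ comparisons. The remaining problem has size depending only on $d$. All numbers computed are linear forms in $\lambda$ with integer coefficients of $\poly(d)$ bits. This proves (1).

By LP duality for bipartite matching, (\ref{eqn:assignment}) holds if and only if there are $y\in\RR^m$ and $z\in\RR_+^k$ such that
\[
y_j-z_l\leq\langle u_j-p,\lambda_l\rangle\quad(j\in[m],\,l\in[k]),\qquad\sum_jy_j-\sum_lz_l+\sum_l\langle p,\lambda_l\rangle\geq E.
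\]
These systems, together with $\lambda\in\Sigma^k$, give (2).
\end{proof}

\begin{Rem}
Particles with fewer than $d$ levels are handled by padding their spectra with zeros. Mixed global states with a prescribed spectrum of rank at most $d$ are handled by adding a purifying particle.
\end{Rem}

\subsection{States of bounded border rank}

Let $\sigma_r\subseteq(\CC^d)^{\otimes k}$ be the closure of the set of sums of $r$ product vectors, that is, the $G$-cone of tensors of {\em border rank} at most $r$. It holds $\sigma_r+\sigma_{r'}\subseteq\sigma_{r+r'}$. A state in $\sigma_r$ has Schmidt rank at most $r$ across every bipartition of the particles. In particular, it is a matrix product state of bond dimension $r$.

We start with a bound depending on $k$, which is obtained by a tangent space argument in the manner of Terracini's lemma.

\begin{Lem}\label{lem:secant}
If $r>2qk$, then $\Delta(\sigma_r)=\Delta_k$.
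\end{Lem}

\begin{proof}
Let $W=W(u,E)$ be such that $N\cdot W$ contains the generic points of $\sigma_r$. By Proposition~\ref{prop:admissible}, it suffices to show that $(u,E)$ is admissible. Suppose not.

Let $h:=\dim N=qk$, and let $X_0$ be the variety of nonzero product vectors. The projection from $\{(g,x)\in N\times X_0^r\mid g\sum_ix_i\in W\}$ to $X_0^r$ is dominant. So a generic $x$ has a preimage $(g,x)$ at which the differential is surjective. Let $w:=g\sum_ix_i$. Lifting the tangent vector that rescales $x_i$, we obtain $gx_i\in W+\mathfrak nw$ for every $i$. This subspace has dimension at most $\dim W+h$, and is proper by Proposition~\ref{prop:admissible}~(3).

Hence there is a set $J$ of $h$ indices such that all $x_i$ lie in the proper subspace $g^{-1}W+{\rm span}\{x_j\mid j\in J\}$. Given $g$ and $(x_j)_{j\in J}$, each of the other $r-h$ points is confined to a proper closed subset of $X_0$, since $X_0$ spans $V$. Therefore such tuples $x$ form a set of dimension at most $r\dim X_0+h-(r-h)<r\dim X_0$. This contradicts the genericity of $x$.
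\end{proof}

To remove the dependence on $k$, we have to treat states in which two of many particles are excited. Let $C_l$ $(l\in K_0)$ and $H_l$ $(l\in J)$ be nonzero spaces of dimension at most $d$, where $|K_0|\leq d^2$. Consider the representation
\begin{equation}\label{eqn:U}
U:=\bigoplus_{\{l,l'\}\subseteq J,\ l\neq l'}C\otimes H_l\otimes H_{l'},\qquad C:=\bigotimes_{l\in K_0}C_l,
\end{equation}
of $L:=\prod_lGL(C_l)\times\prod_lGL(H_l)$. Its summands are called {\em blocks}. Let $\rho:=2d^3\dim C$. Let $X\subseteq U$ be the closure of the set of sums of $\rho$ vectors of the form
\begin{equation}\label{eqn:cxy}
c\otimes\sum_{l\neq l'}x_l\otimes y_{l'}\qquad(c\in C\mbox{ a product vector},\ x_l,y_l\in H_l).
\end{equation}
If $U\neq0$, then $X$ is an $L$-cone.

\begin{Lem}\label{lem:pairs}
If $U\neq0$, then $\Delta(X)=\Delta(U)$ for the group $L$.
\end{Lem}

\begin{proof}
For $A\subseteq J$, let $U_A$ be the sum of the blocks $\{l,l'\}$ meeting $A$. If $|A|\leq2d^2$, then $U_A\subseteq X$. Indeed, it suffices to use one vector (\ref{eqn:cxy}) for each basis vector $c$ of $C$ and each basis vector $x$ of $\bigoplus_{l\in A}H_l$. So we may assume $|J|>2d^2$.

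Let $N$ now denote the unipotent subgroup for $L$. Let $W=W(u,E)\subseteq U$ be such that $N\cdot W$ contains the generic points of $X$. We show that $N\cdot W$ is dense in $U$. Let $A$ consist of $2d^2$ indices $l\in J$ with the smallest values of $\min_iu_{l,i}$. The projection $\pi:U\to U_A$ is $L$-equivariant, and $\pi(X)=U_A$. Hence $N\cdot\pi(W)$ is dense in $U_A$.

Project further to the sum of the blocks inside $A$. On this space, $N$ acts through a group of dimension at most $q(d^2+|A|)$. So at most this many of its basis vectors are outside $W$. By (\ref{eqn:binom}), some block inside $A$ is contained in $W$. By the choice of $A$, every block disjoint from $A$ is then contained in $W$. Thus $W=\pi(W)\oplus\ker\pi$, and $N\cdot W=N\cdot\pi(W)+\ker\pi$ is dense. The claim follows from Proposition~\ref{prop:admissible}.
\end{proof}

\begin{Thm}\label{thm:rank}
There is $r=O(d^5\log d)$, independent of $k$, such that $\Delta(\sigma_r)=\Delta_k$ for all $k$.
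\end{Thm}

\begin{proof}
Since $\Delta(\sigma_r)$ is convex, it suffices to attain each vertex $\lambda$ of $\Delta_k$. We follow the two cases of Proposition~\ref{prop:vertex}.

(i). Each $\lambda_l$ is uniform on its first $n_l$ levels. Particles with $n_l=1$ factor out, and can be deleted. If at most $2d\lceil\log_2d\rceil$ particles remain, then Lemma~\ref{lem:secant} applies. Otherwise some value $n_l=a\geq2$ occurs at least $2\lceil\log_2d\rceil$ times. Let $b$ be the least integer with $a^b\geq d$. Then $R:=a^b\leq d^2$. Consider the state
\[
R^{-1/2}\sum_{t\in[a]^b}e_t\otimes e_t\otimes\bigotimes_lx_{t,l}.
\]
Here $e_t\otimes e_t$ occupies $2b$ of the particles with $n_l=a$, and $l$ ranges over all other particles. The $x_{t,l}\in\CC^{n_l}$ are unit vectors with $R^{-1}\sum_tx_{t,l}x_{t,l}^\dagger=I/n_l$; take the normalized columns of $n_l$ rows of the Fourier matrix of order $R$. The $R$ terms remain orthogonal after any one particle is removed. Hence every marginal is the average of those of the terms, and is uniform as required.

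(ii). Normalize $(u,E)$, and let $K_0\subseteq K$ be as in Proposition~\ref{prop:core}. Call a particle $l\notin K$ {\em excited} in a configuration $s$ if $s_l\neq1$. By (\ref{eqn:outside}), a configuration of energy $E$ has at most two excited particles. Write $W_0=W_1\oplus U$, where $U$ is spanned by the configurations with exactly two, and $W_1$ by the others. A matrix unit acting on one particle either changes the energy or preserves the set of excited particles. Therefore
\begin{equation}\label{eqn:additive}
\mu(w_1+w_2)=\mu(w_1)+\mu(w_2)\qquad(w_1\in W_1,\ w_2\in U).
\end{equation}

Each configuration in $W_1$ differs in exactly one particle from some $(s)$ with $s\in S(u_K,E)$. Indeed, reset the excited particle to level $1$ if there is one. Otherwise, move a core particle of positive energy to a lowest level. A combination of configurations differing from $(s)$ in exactly one particle is a tangent vector to the variety of product vectors, and belongs to $\sigma_2$. By $|S(u_K,E)|\leq q|K|\leq3d^4/2$, we have $W_1\subseteq\sigma_{3d^4}$.

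In a configuration in $U$, both excited particles have energy $E/2$, and all others have energy zero. So $U$ is of the form (\ref{eqn:U}), where $C_l$ is spanned by the levels of energy zero of $l\in K_0$, and $H_l$ by the levels of energy $E/2$ of $l\notin K$. For $w_2\in U$, each marginal is block diagonal with respect to the energy. Its part on $C_l$ or $H_l$ is given by the moment map for $L$. Its only other entry is the diagonal entry at level $1$ for $l\notin K_0$, which is determined by the trace $\|w_2\|^2$. Thus $\mu(w_2)$ is determined by $\|w_2\|$ and the moment map for $L$.

Let $w=w_1+w_2$ be the state in Proposition~\ref{prop:vertex}~(ii). By Lemma~\ref{lem:pairs} and (\ref{eqn:additive}), we can replace $w_2$ by a vector in $X$ without changing $\mu(w)$. The vector (\ref{eqn:cxy}) is the derivative $\partial^2/\partial\alpha\partial\beta$ at the origin of the product vector
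\[
c\otimes\bigotimes_{l\notin K_0}(e_1+\alpha x_l+\beta y_l),
\]
where $x_l=y_l=0$ for $l\notin J$. So it belongs to $\sigma_4$, and $X\subseteq\sigma_{4\rho}$. Finally, (\ref{eqn:count}) gives $\dim C\leq|S(u_{K_0},E)|\leq q|K_0|=O(d^2\log d)$. Hence $\lambda$ is attained in $\sigma_r$ for $r=3d^4+4\rho=O(d^5\log d)$.
\end{proof}

\subsection{Unbounded dimensions and fermions}

We finally let all parameters grow. Consider the representation $V$ in (\ref{eqn:fermion}). The input consists of $\nu_1,\ldots,\nu_k$ and an arranged rational vector $\lambda\in\RR^n$ written in binary, and the question is whether $\lambda\in\Delta(V)$. For $k=1$, this is the pure one-body $N$-representability problem, and the inequalities of $\Delta(V)$ are the {\em generalized Pauli constraints} of Altunbulak and Klyachko~\cite{AK}. The two-body $N$-representability problem is QMA-hard~\cite{LCV}.

Two configurations are called {\em adjacent} if one is obtained from the other by exchanging one element in one of the $k$ subsets. Each configuration has at most $n^2$ adjacent ones.

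\begin{Lem}\label{lem:sparse}
Let $(u,E)$ be an admissible pair with $S:=S(u,E)\neq\emptyset$. Then $|S|\leq n^2$, and at most $n^4$ configurations have energy $E$.
\end{Lem}

\begin{proof}
The first bound follows from Proposition~\ref{prop:admissible}~(3). A configuration of energy $E$ is not of minimum energy. So some exchange strictly lowers its energy, and it is adjacent to a member of $S$.
\end{proof}

The certificates below are of the same two kinds as in~\cite{BCMW}. The point is that they can be chosen sparse.

\begin{Thm}\label{thm:NP}
The membership problem of $\Delta(V)$ for (\ref{eqn:fermion}), with $k$, $d_l$, and $\nu_l$ part of the input, belongs to {\rm NP} $\cap$ {\rm coNP}.
\end{Thm}

\begin{proof}
The polytopes $\conv\omega(A)$ in the proof of Proposition~\ref{prop:admissible}~(2) are $0,1$-polytopes. Hence $\Delta(V)$ is cut out from the arranged vectors by integral admissible pairs with entries at most $(n+1)!$ in absolute value. In particular, its vertices have polynomial bit-length.

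{\em Non-membership.} The certificate consists of such a pair $(u,E)$ violated by $\lambda$, and a vector $w\in W(u,E)$ making (\ref{eqn:tangent}) surjective. The verifier first lists $S=S(u,E)$. Fix a configuration $s^*$ of minimum energy. Any configuration can be transformed into $s^*$ by exchanges that never increase the energy. So $S$ is empty or is found by a graph search from $s^*$. The verifier rejects if the search finds more than $n^2$ members.

The matrix of (\ref{eqn:tangent}) involves only the at most $n^4$ coordinates of $w$ adjacent to $S$. Its minors have degree at most $n^2$. So these coordinates can be chosen from $\{0,1,\ldots,n^2\}$, and all others can be zero. The rank is then checked in polynomial time. By Proposition~\ref{prop:admissible}, an accepted certificate implies $\lambda\notin\Delta(V)$.

{\em Membership.} The certificate writes $\lambda$ as a convex combination of at most $n+1$ vertices $\kappa$ of $\Delta(V)$, and certifies $\kappa\in\Delta(V)$ for each of them in one of two ways.

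Suppose first that $\kappa$ is the barycenter of a face $\Phi$ of $P$ with more than $n^4$ vertices. This is easily checked, and we claim that it implies $\kappa\in\Delta(V)$ for arranged $\kappa$. The configurations in $\Phi$ span a subspace $V_\Phi\simeq\bigotimes_l\bigwedge^{\nu'_l}\CC^{d'_l}$, obtained by freezing the levels with $\kappa_{l,i}\in\{0,1\}$. Its dimension exceeds that of the semisimple group $\prod_lSL(d'_l,\CC)$. So this group has a nonconstant homogeneous invariant on $V_\Phi$; see~\cite[Sections 2.3 and 3.2]{PV}. By Theorem~\ref{thm:known}~(1), some unit vector in $V_\Phi$ has scalar marginals on the unfrozen levels. Its spectra are $\kappa$.

In the remaining case, $\mu(w)=\diag\kappa$ for a unit vector $w$ with at most $n^4$ nonzero coordinates. In case (ii) of Proposition~\ref{prop:vertex}, this follows from Lemma~\ref{lem:sparse}. In case (i), any unit vector with $\mu(w)=\diag\kappa$ is supported on the configurations of the face.

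Let $D$ be the common denominator of $\kappa$, and let $\delta:=1/(nD(n+1)!)$. The certificate is a sparse approximation $w'$ of $w$, with Gaussian rational entries, such that
\begin{equation}\label{eqn:approx}
\big\|\,\mu(w')/\|w'\|^2-\diag\kappa\,\big\|_{\rm F}<\delta.
\end{equation}
Polynomially many bits suffice, and (\ref{eqn:approx}) is checked in polynomial time. Conversely, suppose that (\ref{eqn:approx}) holds for an arranged $\kappa$ with denominator $D$. By the Hoffman-Wielandt inequality, $\kappa$ is at distance less than $\delta$ from $\Delta(V)$. If $\kappa\notin\Delta(V)$, then it would violate one of the above integral inequalities by at least $1/D$, and its distance would be at least $\delta$. Hence $\kappa\in\Delta(V)$.
\end{proof}

Several questions remain. The bounds $2d^4$ in Theorem~\ref{thm:main} and $O(d^5\log d)$ in Theorem~\ref{thm:rank} are probably far from optimal. A sharper bound for $d=3$ could bring the complete list for any number of qutrits within reach of computation. The main open problem is to remove the exponential dependence on $d$ from Theorem~\ref{thm:algorithm}. By Theorem~\ref{thm:NP}, NP-hardness is not an obstacle to this unless NP $=$ coNP.

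\end{document}
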